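# Exact calibration of unimodal possibility measures for discrete models: rigidity, efficiency, and the cost of convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An inferential model (IM) turns a ranking of the possible outcomes into an exactly calibrated possibility contour. For discrete data, the usual rankings give contours that are not unimodal, and these are enlarged before a fiducial distribution is extracted. We ask when the enlargement can be avoided.

Consider a scalar-parameter model with smooth unimodal likelihoods and distinct maximum likelihood estimates, and rankings that put each outcome first near its own estimate. We give a necessary and sufficient condition for one of these rankings to yield a unimodal contour. The contour is then unique apart from the ends of its plateau, and it orders outcomes by Fisher's fiducial density. This rigidity is stable. In integer-valued exponential families, a valid unimodal contour is asymptotically efficient whenever it peaks at the maximum likelihood estimate, is monotone in the data, and is within $o(n^{-1/2})$ of being exact and free of ties.

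In exponential families with $d\ge2$ parameters and finite lattice support, such as the multinomial, no exact and efficient IM has convex level sets for large $n$. However, there is a valid and efficient IM with convex level sets whose over-coverage, on compact sets and off finitely many parameter values, has the optimal order $n^{-d/2}$ up to logarithms.

## 1 Introduction

The inferential model (IM) framework of Martin and Liu (2013) provides prior-free uncertainty quantification with finite-sample guarantees. In its current form, the output is a possibility measure. Martin (2026) proposed approximating this output by a probability to obtain a fiducial distribution. Martin and Patel (2026) carried that proposal over to discrete data, where Fisher's own argument gives no single answer.

Their construction needs a contour that decreases away from its mode. The likelihood-based contour does not, so they replace it by its least monotone majorant, which is valid but no longer exactly calibrated. Their answer also depends on the choice of ranking, and the multi-parameter case is left open. A single question underlies these points: how accurately can a unimodal contour be calibrated to a discrete model, and how much choice is left once it is? This paper makes three contributions.

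First, Section 3 answers the question for scalar-parameter models with smooth unimodal likelihoods and distinct maximum likelihood estimates. We allow every ranking that puts each outcome first near its own estimate. Ties are permitted, and we assume no scalar sufficient statistic, no monotonicity in the data, and no optimality property. An exact unimodal contour exists if and only if every interval of values of the estimator has a unimodal likelihood, and it is then essentially unique. The condition holds in regular exponential families at every sample size, and in large samples from strongly log-concave models on a compact interval.

Second, Section 4 shows that calibration forces efficiency. Among unimodal contours that peak at the estimate and are monotone in the data, those that waste much less than the probability of one outcome all have the same limit. For growing samples, this gives a Bernstein–von Mises theorem in which no ranking is specified. For finely rounded data from a continuous exponential family, it singles out the p-value of the uniformly most powerful unbiased test.

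Third, Section 5 treats several parameters, where we take unimodality to mean convex level sets. In exponential families with finite lattice support, exactness, efficiency and convexity are incompatible in large samples. Relaxing exactness to validity makes them compatible, at a cost of only polylogarithmically many outcomes in coverage.

Section 6 states some open problems, and the proofs are in the Appendix.

## 2 Background

### 2.1 Possibilistic IMs

Let $X$ take values in a countable set $\mathbb X$, with mass function $p_\theta(x)>0$ indexed by $\theta$ in an open convex set $\mathbb T\subseteq\mathbb R^d$. An IM assigns to each outcome $x$ a measurable *contour* $\pi_x:\mathbb T\to[0,1]$ with supremum 1. It is *valid* if
$$
\mathsf P_\theta\{\pi_X(\theta)\le\alpha\}\le\alpha,\qquad \theta\in\mathbb T,\ \alpha\in[0,1].
$$
The level sets $\{\theta:\pi_x(\theta)\ge\alpha\}$ are then nested confidence sets.

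The standard construction chooses a ranking $r(x,\theta)$, usually the relative likelihood, and sets $\pi_x(\theta)=\mathsf P_\theta\{r(X,\theta)\le r(x,\theta)\}$. Every such contour is valid and satisfies
$$
\pi_x(\theta)=\mathsf P_\theta\{\pi_X(\theta)\le\pi_x(\theta)\},\qquad x\in\mathbb X. \tag{1}
$$
We call a valid IM *exact* if (1) holds for almost every $\theta$. The null set only accommodates conventions at jump points.

For an iid sample of size $n$, let $\hat\theta$ be the maximum likelihood estimator, $\Theta$ the true parameter, and $I_\Theta$ the Fisher information. A sequence of IMs is *efficient* at $\Theta$ if
$$
\sup_{\|z\|\le M}\bigl|\pi_X(\hat\theta+n^{-1/2}z)-\mathsf P(\chi^2_d\ge z^\top I_\Theta z)\bigr|\to0 \tag{2}
$$
in $\mathsf P_\Theta$-probability for each $M$. Martin and Williams (2025) study this property for the relative likelihood ranking.

### 2.2 Unimodality

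An IM is *unimodal* if all its level sets are convex. For $d=1$, this says that all its confidence sets are intervals. The likelihood ratio and score rankings lack this property, as do those of Sterne (1954) and Blaker (2000). The consequence is that an exact test can disagree with the interval reported alongside it (Fay 2010).

Three earlier papers are closest to our scalar results. Thulin and Zwanzig (2017, Propositions 6–7) consider rankings that are monotone in the data. They give a criterion for unimodality in terms of the points called $t(a,b)$ below, and report finding no test that meets it. Balch (2020) constructs a unimodal binomial contour, so existence in that model is not new. Dunne, Pawitan and Doody (1996) propose discrete two-sided p-values based on the ordering of unbiased tests, which is closely related to the ordering derived here.

## 3 Scalar-parameter models

### 3.1 Setup and overview

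Let $\mathbb T$ be an open interval, with closure $\overline{\mathbb T}$ in the extended real line. Write $P_\theta[a,b]=\mathsf P_\theta(a\le X\le b)$. We assume the following.

**(A)** The outcomes, of which there are at least two, are labeled by consecutive integers. Each $\theta\mapsto p_\theta(x)$ is continuously differentiable, and its derivative has the sign of $\hat\theta_x-\theta$, where $\hat\theta_x\in\overline{\mathbb T}$ is strictly increasing in $x$. No $P_\theta[a,b]$ with $[a,b]\ne\mathbb X$ is constant on an interval.

The labels merely list the outcomes in the order of their maximum likelihood estimates. An outcome could be a contingency table or a vector of binary responses. Data sets that share an estimate are pooled into one outcome.

Call $[a,b]$ *interior* if it contains neither a smallest nor a largest outcome. The relevant property of the model is this:

**(U)** For each interior $[a,b]$, the function $\theta\mapsto P_\theta[a,b]$ increases strictly up to a point $t(a,b)\in\mathbb T$ and decreases strictly afterwards.

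An IM is *centered* if, for each $x$ and all $\theta$ sufficiently near $\hat\theta_x$, the outcome $x$ is the only one whose contour equals 1. The likelihood-based IM is centered in the binomial and Poisson models, for example.

### 3.2 Rigidity

Suppose (U) holds. Choose any $s(x,x+1)\in(\hat\theta_x,\hat\theta_{x+1})$, and put
$$
s(x,y)=t(x+1,y-1),\qquad y\ge x+2.
$$
Thus $s(x,y)$ maximizes the probability of the outcomes strictly between $x$ and $y$. Define
$$
\pi^\star_x(\theta)=1-\sum_{y>x:\ s(x,y)<\theta}p_\theta(y)-\sum_{y<x:\ s(y,x)>\theta}p_\theta(y). \tag{3}
$$

**Theorem 1.** *Assume (A). An exact, unimodal and centered IM exists if and only if (U) holds. In that case $\pi^\star$ is one, and every such IM $\pi$ has the following properties for almost every $\theta$.*

*(a) If $y\ge x+2$, then $\pi_y(\theta)-\pi_x(\theta)$ has the sign of $\theta-s(x,y)$.*

*(b) If $\theta>\hat\theta_{x+1}$ or $\theta<\hat\theta_{x-1}$, then $\pi_x(\theta)=\pi_x^\star(\theta)$.*

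*(c) On the rest of $\mathbb T$, $\pi_x$ equals 1 on an interval, $1-p_\theta(x-1)$ to its left, and $1-p_\theta(x+1)$ to its right.*

The ranking in (a) has a classical meaning. When the tail probabilities are differentiable,
$$
\partial_\theta P_\theta[x+1,y-1]=\bigl|\partial_\theta\mathsf P_\theta(X\le x)\bigr|-\bigl|\partial_\theta\mathsf P_\theta(X\ge y)\bigr|.
$$
The two terms on the right are fiducial densities in the sense of Fisher (1930), computed from the distribution of the maximum likelihood estimator. So, of two non-adjacent outcomes whose estimates lie on opposite sides of $\theta$, the one with the larger fiducial density must be ranked higher.

In the binomial and Poisson models, the ratio of consecutive tail derivatives is $e^{\theta-\hat\theta_j}$ on the natural scale. Hence
$$
s(x,y)=\frac{\hat\theta_{x+1}+\cdots+\hat\theta_{y-1}}{y-x-1}.
$$
For a Poisson count of zero, the 95% interval for the mean ends at $(7!)^{1/7}\approx3.38$. The classical equal-tailed limit is $3.69$.

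Theorem 1 also shows that the likelihood-based binomial IM fails to be unimodal for every $n\ge3$. Outcomes 0 and 2 would have to exchange ranks at success probability $1/n$. This requires $4(n-1)^2(n-2)^{n-2}=n^n$, which is impossible because $n-1$ and $n$ are coprime.

Condition (U) does not follow from (A). Let $\varphi$ be the standard normal density, take $p_\theta(1)=\varepsilon\varphi(\theta+2)$ and $p_\theta(2)=\varepsilon\varphi(\theta-2)$, and divide the remaining mass between outcomes 0 and 3 in the ratio $1:e^\theta$. For small $\varepsilon$, (A) holds but $P_\theta[1,2]$ is bimodal. The next result shows that (U) nevertheless holds widely.

**Theorem 2.** *Conditions (A) and (U) hold in the following two cases.*

*(a) $Y$ is the canonical statistic of a one-parameter exponential family with open natural parameter space $\mathbb T$. The line has a locally finite partition into at least two intervals, each of positive probability, and $X$ records which interval contains $Y$.*

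*(b) $Y_1,\ldots,Y_n$ are independent with finite ranges and positive mass functions on a compact interval $\overline{\mathbb T}$. Their log-likelihoods have three derivatives bounded in absolute value by $C$, and second derivative at most $-c<0$, uniformly in $n$. The sample size is sufficiently large, and $X$ records the maximum likelihood estimate.*

Part (a) covers integer-valued families, including the conditional model for an odds ratio, as well as rounded continuous data. Part (b) covers models with no scalar sufficient statistic, such as the genetic linkage model and one-parameter probit regression with covariates bounded away from zero and infinity.

### 3.3 The fiducial distribution

A data-dependent probability $\mathsf Q_x$ on $\overline{\mathbb T}$ has the equal-tailed contour
$$
\min\bigl\{1,\ 2\mathsf Q_x(\{\vartheta\le\theta\}),\ 2\mathsf Q_x(\{\vartheta\ge\theta\})\bigr\},
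$$
whose level sets are its equal-tailed credible intervals. This contour is automatically unimodal. If it is also exact and centered, then Theorem 1 determines the tails of $\mathsf Q_x$:
$$
\mathsf Q_x(\{\vartheta\ge\theta\})=\tfrac12\pi^\star_x(\theta)\quad(\theta>\hat\theta_{x+1}),\qquad
\mathsf Q_x(\{\vartheta\le\theta\})=\tfrac12\pi^\star_x(\theta)\quad(\theta<\hat\theta_{x-1}).
$$
Conversely, under (U), extending these formulas up to $\hat\theta_x$ defines such a distribution. If $\hat\theta_x$ is an endpoint of $\overline{\mathbb T}$, the unassigned half of the mass is placed there.

For every $y\ge x+2$, this distribution has an atom of size $\frac12p_s(y)$ at $s=s(x,y)$. In particular, $\mathsf Q_x$ has an atom at $\hat\theta_{x+1}$, a point to which $\mathsf Q_{x+1}$ gives no mass. Posteriors from a common prior have the same null sets, so no prior produces these distributions when there are three or more outcomes. In this setting, the data-dependent atoms emphasized by Martin and Patel (2026) cannot be removed or relocated by changing the ranking, except for the two at the ends of the plateau.

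## 4 Calibration forces efficiency

Theorem 1 rests on an identity, so it is natural to ask what survives under approximate calibration. Define the *slack* of a valid IM by
$$
e(x,\theta)=\pi_x(\theta)-\mathsf P_\theta\{\pi_X(\theta)<\pi_x(\theta)\}-p_\theta(x)\ \ge0.
$$
It vanishes when (1) holds and there are no ties. In particular, it vanishes almost everywhere for $\pi^\star$.

Consider a sequence of models satisfying (A), whose parameter spaces eventually contain each compact subset of an open interval $\mathbb T$. In this section we identify each outcome with its maximum likelihood estimate, and write $Z_n$ for the estimator. We assume that the models have a continuous limit.

**(L)** The function $G_n(z,\theta)=\mathsf P_\theta(Z_n>z)$ is continuously differentiable in $\theta$. Uniformly on compact subsets of $\mathbb T^2$, $G_n\to G$ and $\partial_\theta G_n\to f$, with $G$ and $f$ continuous. Here $G(z,\theta)=\mathsf P_\theta(Z>z)$ for a variable $Z$ with a positive density on $\mathbb T$. The function $f(\cdot,\theta)$ increases strictly up to $\theta$, decreases strictly afterwards, and tends to zero at both ends of $\mathbb T$.

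Call an IM *monotone in the data* if $\pi_x(\theta)$ is non-decreasing in $x$ for $x\le\theta$ and non-increasing in $x$ for $x\ge\theta$. The IM $\pi^\star$ has this property.

**Theorem 3.** *Assume (L). Let $\pi^n$ be valid, unimodal and monotone in the data, with $\pi^n_x(x)=1$ for outcomes $x$ in the parameter space. For compact $K\subset\mathbb T$, let $N_n(K)$ be the number of outcomes in $K$. Let $\varepsilon_n(K)$ be the maximum, over these outcomes, of the essential supremum of the slack over $\theta\in K$. If $N_n(K)\,\varepsilon_n(K)\to0$ for every $K$, then*
$$
\pi^n_x(\theta)-\mathsf P_\theta\{f(Z,\theta)\le f(x,\theta)\}\to0,
$$
*uniformly over outcomes $x$ and parameters $\theta$ in compact sets.*

**Corollary 1.** *For iid samples from an integer-valued family in Theorem 2(a), reduced to their sum, every exact, unimodal and centered IM is efficient. So is every valid unimodal IM that peaks at the maximum likelihood estimate, is monotone in the data, and has slack uniformly $o(n^{-1/2})$. The first assertion also holds for iid samples in Theorem 2(b).*

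Raner (2026) records efficiency beyond the likelihood-based construction as an open problem. For these models, Corollary 1 gives a criterion that does not refer to the construction at all.

The order $o(n^{-1/2})$ cannot be relaxed to $O(n^{-1/2})$. In the binomial model, take Clopper–Pearson limits with tail probabilities $\alpha(1+\alpha)/4$ and $\alpha(3-\alpha)/4$. The resulting IM meets the other conditions and has slack at most $2\max_xp_\theta(x)$, but its limiting contour is asymmetric.

**Corollary 2.** *In Theorem 2(a), suppose that $Y$ has a positive density on an interval, and let the mesh of the partition of that interval tend to zero. Then every sequence of exact, unimodal and centered IMs converges, locally uniformly, to the p-value function of the uniformly most powerful unbiased two-sided test.*

A continuous model has many exact two-sided p-values, such as the equal-tailed, likelihood ratio and unbiased versions compared by Bar-Lev and Hoessly (2026). Corollary 2 distinguishes among them: only the unbiased version is a limit of exact, unimodal and centered procedures for rounded data.

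## 5 Multi-parameter models

### 5.1 Exact calibration is impossible

Now let $d\ge2$. By a *finite lattice family* we mean the model for the sum $X$ of $n$ iid draws from a minimal exponential family with finite support in $\mathbb Z^d$, indexed by its natural parameter $\theta\in\mathbb R^d$. The multinomial is the main example. Its minimum volume confidence sets can be disconnected (Lin et al. 2022). The next result shows that a loss of convexity is not specific to that ranking.

**Theorem 4.** *Let $d\ge2$.*

*(a) Let $\mathbb X$ be finite and $p_\theta$ twice continuously differentiable. Suppose an exact IM ranks some outcome $x$ strictly first near a point at which the Hessian of $p_\theta(x)$ is negative definite. Then the IM is not unimodal.*

*(b) In a finite lattice family, let a sequence of exact IMs be efficient at some $\Theta$, and let $0<\alpha_1<\alpha_2<1$. For all large $n$, some contour has a non-convex level set at a level in $(\alpha_1,\alpha_2)$.*

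Part (a) applies to a centered IM in every smooth parametrization, provided that one outcome has a non-degenerate interior maximum likelihood estimate. Part (b) shows that the obstruction also occurs at the levels used in practice.

### 5.2 The cost of convexity

In a finite lattice family, the local limit theorem gives $\max_xp_\theta(x)\asymp n^{-d/2}$ uniformly on compact sets. The distribution function of $\pi_X(\theta)$ has a jump at least this large. Therefore every valid IM based on $X$, whatever its shape, has over-coverage
$$
\Delta_n(\theta):=\sup_{0\le\alpha\le1}\bigl[\alpha-\mathsf P_\theta\{\pi_X(\theta)\le\alpha\}\bigr]\ \ge\ \max_xp_\theta(x).
$$
Convex level sets can nearly attain this bound.

**Theorem 5.** *In every finite lattice family there is a sequence of valid unimodal IMs, efficient at every $\Theta$, with the following property. For each compact $K\subset\mathbb R^d$ and all large $n$,*
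$$
\Delta_n(\theta)\le n^{-d/2}(\log n)^{3d+1}
$$
*for all but finitely many $\theta\in K$.*

For comparison, Esseen's (1945) general bound on the error of the Gaussian approximation for ellipsoids is $O(n^{-d/(d+1)})$.

The construction groups outcomes into small cubes and uses the position within a cube as a scalar randomizer. Randomizing with the data goes back to Korn (1987). The additional work is to balance the randomizer for all nearby $\theta$ at once, and to keep the critical value smooth enough to preserve convexity. We offer the theorem as a statement of what is attainable, not as a practical recommendation.

## 6 Conclusion

For a scalar parameter under (A), exactness, unimodality and centering determine the IM apart from its plateau. They force the ranking to be Fisher's fiducial density, and in the models of Corollary 1 they force efficiency. In finite lattice families with several parameters, an efficient unimodal IM cannot be exact in large samples, but its over-coverage can be within logarithmic factors of the minimum.

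We have not determined whether those logarithmic factors are needed. Nor do we know whether an exact and efficient multi-parameter IM can have level sets that are merely star-shaped about the maximum likelihood estimate.

## A Proofs

Say that a finite set $A$ of outcomes *leads* at $\theta$ if $\pi_x(\theta)>\pi_y(\theta)$ whenever $x\in A$ and $y\notin A$. If $A$ leads and (1) holds at $\theta$, then
$$
\sup_{y\notin A}\pi_y(\theta)=1-\mathsf P_\theta(A), \tag{4}
$$
with $\sup\varnothing=0$. Indeed, (1) bounds each such $\pi_y(\theta)$ by $\mathsf P_\theta(A^c)$. Conversely, in any finite $F\subseteq A^c$, the largest contour value is at least $\mathsf P_\theta(F)$.

### A.1 Proof of Theorem 1

*Preliminaries.* The masses cannot all increase, or all decrease, on an interval. Hence the infimum and supremum of the $\hat\theta_x$ are the endpoints of $\mathbb T$.

If $x$ is not the largest outcome, then $\mathsf P_\theta(X>x)$ is strictly increasing. This is because its own terms increase before $\hat\theta_{x+1}$, and the terms of its complement decrease after $\hat\theta_x$. Accordingly, for $[a,b]\neq\mathbb X$, set $t(a,b)=\inf\mathbb T$ if $a=\min\mathbb X$, and $t(a,b)=\sup\mathbb T$ if $b=\max\mathbb X$.

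Whenever $t(a,b)$ is defined, it lies in $[\hat\theta_a,\hat\theta_b]$. If $[a,b]$ is interior and the three points below are defined, then
$$
t(a-1,b)<t(a,b)<t(a,b+1). \tag{5}
$$
To see this, note that at $t(a,b)$ the derivative of $P_\theta[a,b]$ is zero, that of $p_\theta(a-1)$ is negative, and that of $p_\theta(b+1)$ is positive.

Under (U), if $\mathbb X$ is unbounded above, then $t(x+1,b)\to\sup\mathbb T$ as $b\to\infty$. Otherwise $\mathsf P_\theta(X>x)=\lim_bP_\theta[x+1,b]$ would be non-increasing on an interval. The corresponding statement holds on the left.

*Existence.* Assume (U). By (5) and the choice of $s(x,x+1)$, the function $s$ is strictly increasing in each argument. For $x<y$, rank $y$ above $x$ if $\theta>s(x,y)$, and below $x$ otherwise. There are no cycles of length three, since $s(x,y)<s(x,z)<s(y,z)$ for $x<y<z$. So this is a total order.

The contour of this order equals (3) off a countable set, and is at most (3) everywhere. Hence $\pi^\star$ is valid and exact. It equals 1 precisely between $s(x-1,x)$ and $s(x,x+1)$, so it is centered.

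For $y>x$, the contour $\pi^\star_x$ jumps down at $s(x,y)$. It then equals $1-P_\theta[x+1,y]$ up to $t(x+1,y)$, and so it decreases until its next jump. The left side is symmetric. Thus $\pi^\star$ is unimodal.

*Necessity and uniqueness.* Let $\pi$ be exact, unimodal and centered, without assuming (U). Each $\pi_x$ is non-decreasing before $\hat\theta_x$ and non-increasing after it. We prove two statements by induction on $b-a\ge1$:

(i) $[a,b]$ leads almost everywhere on $J(a,b)=\bigl(t(a,b-1),\,t(a+1,b)\bigr)$;

(ii) if $[a,b]$ is interior, it has the property in (U).

Property (ii) holds for singletons by (A), so $J=J(a,b)$ is defined at each stage. It is contained in $(\hat\theta_a,\hat\theta_b)$. On $J$, put
$$
u=1-P_\theta[a,b-1],\qquad v=1-P_\theta[a+1,b],\qquad w=1-P_\theta[a,b],
$$
$$
\lambda=\sup_{y<a}\pi_y,\qquad \rho=\sup_{y>b}\pi_y.
$$
Then $u$ is strictly increasing, $v$ is strictly decreasing, and $w<\min(u,v)$. All three are continuous. Also, $\lambda$ is non-increasing and $\rho$ is non-decreasing.

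*Step 1: the leading sets of the previous size.* Suppose first that $b\ge a+2$, and put $\sigma_-=\sigma_+=t(a+1,b-1)$. This point lies in $J$ by (5). The induction hypothesis gives, almost everywhere,
$$
[a,b-1]\text{ leads on }J_-=J\cap\{\theta<\sigma_-\},\qquad [a+1,b]\text{ leads on }J_+=J\cap\{\theta>\sigma_+\}. \tag{6}
$$
If instead $b=a+1$, centering shows that $\{a\}$ leads near the left end of $J$ and $\{b\}$ leads near the right end.

In both cases, (4) gives $\lambda\le u$ at points arbitrarily near the left end, and $\rho\le v$ at points arbitrarily near the right end. By monotonicity,
$$
\lambda<u\quad\text{and}\quad\rho<v\qquad\text{throughout }J. \tag{7}
$$

When $b=a+1$, (7) and (4) with $A=\varnothing$ show that $\max(\pi_a,\pi_b)=1$ almost everywhere on $J$. Let $\sigma_-$ be the left end of the plateau of $\pi_b$, and let $\sigma_+$ be the right end of the plateau of $\pi_a$. Then $\sigma_-\le\sigma_+$, both points lie in $J$, and (6) holds again. Moreover, $[a,b]$ leads on $(\sigma_-,\sigma_+)$.

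*Step 2: propagation.* We claim that if $\rho(\sigma_-)<u(\sigma_-)$, then $[a,b]$ leads almost everywhere on $J_-$.

Let $(\tau,\sigma_-)$ be the largest subinterval of $J_-$ ending at $\sigma_-$ on which $\rho<u$. It is non-empty because $\rho$ is non-decreasing and $u$ is continuous. By (4) and (6), $\max(\lambda,\pi_b,\rho)=u$ almost everywhere on it. Since $\lambda<u$ and $\rho<u$, the maximum is attained only by $\pi_b$. So $[a,b]$ leads, and (4) gives $\rho\le w$ almost everywhere on $(\tau,\sigma_-)$.

If $\tau$ belonged to $J$, it would follow that $\rho(\tau)\le w(\tau)<u(\tau)$. Then $\rho<u$ would extend to the left of $\tau$, a contradiction. This proves the claim. Symmetrically, if $\lambda(\sigma_+)<v(\sigma_+)$, then $[a,b]$ leads almost everywhere on $J_+$.

*Step 3: both hypotheses of Step 2 hold.* If $\sigma_-<\sigma_+$, then $\lambda,\rho\le w$ almost everywhere between these points. Both hypotheses follow by monotonicity.

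If $\sigma_-=\sigma_+=\sigma$, assume by symmetry that $v(\sigma)\le u(\sigma)$. By (7), $\rho(\sigma)<u(\sigma)$, so $[a,b]$ leads almost everywhere on $J_-$. Then $\lambda\le w$ almost everywhere on $J_-$. Hence $\lambda(\sigma)\le w(\sigma)<v(\sigma)$, which is the other hypothesis. This proves (i).

*Step 4: unimodality of $P_\theta[a,b]$.* By (i) and (4), $w=\max(\lambda,\rho)$ almost everywhere on $J$. The right side is quasi-convex and $w$ is continuous, so $w$ is quasi-convex on $J$. To the left of $J$, both $P_\theta[a,b-1]$ and $p_\theta(b)$ increase. To its right, both $P_\theta[a+1,b]$ and $p_\theta(a)$ decrease. So, for interior $[a,b]$, the function $P_\theta[a,b]$ first increases and then decreases, strictly by (A). This proves (ii), and hence (U).

*Conclusion.* For $b\ge x+2$, both $[x+1,b]$ and $[x,b]$ lead almost everywhere on $\bigl(t(x+1,b-1),\,t(x+1,b)\bigr)$. Therefore $\pi_x=1-P_\theta[x+1,b]$ there, and the outcomes ranked above $x$ are exactly $x+1,\ldots,b$. Apart from their endpoints, these intervals cover $(\hat\theta_{x+1},\sup\mathbb T)$. Together with the symmetric statement, this gives (a) and (b). The case $b=a+1$ of the induction gives (c). ∎

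### A.2 Proof of Theorem 2

In each case we show that every critical point of an interior interval probability has negative second derivative. There can then be at most one critical point.

*(a)* An interior interval event is $A=\{Y\in D\}$ for a bounded interval $D$ with endpoints $l\le r$. Let $\mu=\mathsf E_\theta Y$. The first two derivatives of $\mathsf P_\theta(A)$ are $\mathrm{Cov}_\theta(1_A,Y)$ and $\mathrm{Cov}_\theta\{1_A,(Y-\mu)^2\}$. When the first is zero, the second equals
$$
\mathsf E_\theta\bigl[\{1_A-\mathsf P_\theta(A)\}(Y-l)(Y-r)\bigr].
$$
The integrand is non-positive, and $Y$ takes at least three values. So this expectation is negative.

Next, $\mathsf P_\theta(A)\to0$ at both ends of $\mathbb T$. At a finite end the normalizing constant diverges, and at an infinite end the adjacent cell dominates $D$. Hence there is exactly one critical point.

Half-line probabilities have non-zero derivatives. Finally, the score of a cell is $\mathsf E_\theta(Y\mid X=x)-\mu$, which is strictly increasing in $x$. So $\hat\theta_x$ is strictly increasing.

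*(b)* Let $\ell$ be the log-likelihood of the sample, so that $-Cn\le\ell''\le-cn$. For each sample, $\ell'(\theta)$ has the sign of $\hat\theta-\theta$. This gives the sign condition in (A), and hence strict monotonicity of half-line probabilities.

Suppose that, along a subsequence, an interior event $A_n=\{a_n\le\hat\theta\le b_n\}$ has a critical point $\theta_n$ with non-negative second derivative. Necessarily $a_n\le\theta_n\le b_n$. Work under $\mathsf P_{\theta_n}$, and put $S_n=n^{-1/2}\ell'(\theta_n)$ and $H_n=-\ell''(\theta_n)/n\in[c,C]$. Our supposition is that
$$
\mathsf E(S_n1_{A_n})=0,\qquad \mathsf E\{(S_n^2-H_n)1_{A_n}\}\ge0. \tag{8}
$$

Pass to a further subsequence on which $\mathsf EH_n\to I$, $\sqrt n(\theta_n-a_n)\to\beta_1$ and $\sqrt n(b_n-\theta_n)\to\beta_2$, with $\beta_1,\beta_2\in[0,\infty]$. Then $H_n\to I$ in probability, $S_n$ converges in law to $S\sim\mathsf N(0,I)$, and $S_n^2$ is uniformly integrable.

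We have $A_n=\{\ell'(a_n)\ge0\ge\ell'(b_n)\}$. By the derivative bounds, this event differs from $\{-I\beta_1\le S_n\le I\beta_2\}$ with probability tending to zero. The first relation in (8) therefore forces $\beta_1=\beta_2=\beta$. There are three cases.

- If $0<\beta<\infty$, the second expectation in (8) tends to $\mathsf E\{(S^2-I)1(|S|\le I\beta)\}<0$.
- If $\beta=0$, then $|S_n|\le C\sqrt n(b_n-a_n)\to0$ on $A_n$. The integrand is eventually negative on all of $A_n$.
- If $\beta=\infty$, then $|S_n|\ge c\sqrt n\min(\theta_n-a_n,\,b_n-\theta_n)\to\infty$ on $A_n^c$. Since $\mathsf E(S_n^2-H_n)=0$ and $A_n^c$ has positive probability, the expectation over $A_n$ is eventually negative.

Each case contradicts (8). A critical point does exist, because the probability increases before $a_n$ and decreases after $b_n$. ∎

### A.3 Proof of Theorem 3 and its corollaries

Let $x_n\to x\in\mathbb T$ be outcomes. For $\vartheta>x_n$, define the set of outcomes
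$$
A_n(\vartheta)=\{z>x_n:\ z\le\vartheta\ \text{ or }\ \pi^n_z(\vartheta)>\pi^n_{x_n}(\vartheta)\}.
$$
By monotonicity in the data, this is an initial segment of the outcomes above $x_n$. By unimodality, it grows with $\vartheta$. It contains every outcome ranked strictly above $x_n$, and none ranked strictly below. Validity and the definition of slack therefore give
$$
0\le\pi^n_{x_n}(\vartheta)-\bigl[1-\mathsf P_\vartheta\{A_n(\vartheta)\}\bigr]\le e(x_n,\vartheta). \tag{9}
$$

Now let $x<\theta<y$ with $f(y,\theta)>f(x,\theta)$, and let $y_n\to y$ be outcomes. We claim that $\pi^n_{y_n}(\theta)>\pi^n_{x_n}(\theta)$ for large $n$.

Suppose this fails along a subsequence. Choose $\delta,\eta>0$ with $x<\theta-\delta$ and $f(y,\vartheta)-f(x,\vartheta)\ge2\eta$ for $\vartheta\in[\theta-\delta,\theta]$. For such $\vartheta$ we have $y_n\notin A_n(\vartheta)$. So $A_n(\vartheta)$ is the event $\{x_n<Z_n\le b\}$ for some $b\in[\vartheta,y_n]$. With this event held fixed, its probability has derivative
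$$
\partial_\theta G_n(x_n,\vartheta)-\partial_\theta G_n(b,\vartheta)\le f(x,\vartheta)-f(y,\vartheta)+o(1)\le-\eta,
$$
uniformly in $\vartheta$.

Let $K$ be a compact neighborhood of $[x,y]$. The interval $[\theta-\delta,\theta]$ splits into at most $N_n(K)+1$ intervals on which $A_n$ is constant. On each of them, the bracket in (9) increases at rate at least $\eta$, while $\pi^n_{x_n}$ does not increase. By (9), each has length at most $\varepsilon_n(K)/\eta$. Hence
$$
\delta\le\{N_n(K)+1\}\,\varepsilon_n(K)/\eta\to0,
$$
a contradiction. This proves the claim. Symmetrically, $f(y,\theta)<f(x,\theta)$ implies $\pi^n_{y_n}(\theta)<\pi^n_{x_n}(\theta)$ for large $n$.

The outcomes become dense in $\mathbb T$, because $Z$ has a positive density. So the upper end of $A_n(\theta)$ converges to the unique $x^*>\theta$ with $f(x^*,\theta)=f(x,\theta)$. By (9), for almost every $\theta>x$,
$$
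\pi^n_{x_n}(\theta)\to1-\mathsf P_\theta(x<Z<x^*)=\mathsf P_\theta\{f(Z,\theta)\le f(x,\theta)\}.
$$
The case $\theta<x$ is symmetric. The limit is jointly continuous and equals 1 at $\theta=x$, and the contours are monotone on each side of $x_n$. So the convergence is locally uniform in $\theta$. Since $x_n\to x$ was arbitrary, the theorem follows. ∎

*Proof of Corollary 1.* Use the local parameter $\vartheta=\sqrt n(\theta-\Theta)$, and let $S_n$ be the normalized score at $\theta$. The event $\{Z_n>z\}$ is asymptotically equivalent to $\{S_n>I_\Theta(z-\vartheta)\}$, and $\partial_\vartheta G_n=\mathsf E\{S_n1(Z_n>z)\}$. The central limit theorem and uniform integrability, applied along convergent sequences $(z_n,\vartheta_n)$, give (L). Here $Z\sim\mathsf N(\vartheta,I_\Theta^{-1})$ and $f$ is its density, so the conclusion of Theorem 3 gives (2).

In the integer-valued case $N_n(K)=O(\sqrt n)$, so slack $o(n^{-1/2})$ suffices. The IM $\pi^\star$ has zero slack almost everywhere. By Theorem 1, any other exact, unimodal and centered IM agrees with it almost everywhere outside a shrinking neighborhood of the mode. By monotonicity it has the same limit. ∎

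*Proof of Corollary 2.* Let $\mu(\theta)=\mathsf E_\theta Y$. The value $\mu(\hat\theta_x)$ lies in cell $x$. So (L) holds with $Z=\mu^{-1}(Y)$ and
$$
f(z,\theta)=\mathsf E_\theta\bigl[\{Y-\mu(\theta)\}\,1\{Y>\mu(z)\}\bigr].
$$
The upper level sets of $f(\cdot,\theta)$ correspond to the intervals $D$ with $\mathrm{Cov}_\theta\{Y,1(Y\in D)\}=0$. These are the acceptance regions of the uniformly most powerful unbiased tests (Lehmann and Romano 2005, Section 4.2). Apply Theorems 1 and 3 as above. ∎

### A.4 Proof of Theorem 4

We first prove a geometric fact. Let $g$ be twice continuously differentiable, with negative definite Hessian, on a ball $B\subset\mathbb R^d$. Suppose that a function $\pi$ equals $1-g$ on a set $E\subseteq B$ of positive measure. Then $\{\pi\ge\pi(\theta)\}$ is non-convex for some $\theta\in E$.

Almost every point of $E$ is a Lebesgue density point at which $\nabla g\ne0$. Since $d\ge2$, the coarea formula gives two distinct such points $\theta_1,\theta_2$ with $g(\theta_1)=g(\theta_2)=v$. Suppose that $C=B\cap\{\pi\ge1-v\}$ is convex.

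The set $C$ contains $E\cap\{g\le v\}$, which has density $1/2$ at $\theta_1$. So $C$ has interior points, and they accumulate at $\theta_2$. Strict concavity gives $\nabla g(\theta_1)^\top(\theta_2-\theta_1)>0$. Hence $C$ contains a closed ball $D$ on which $\nabla g(\theta_1)^\top(\theta-\theta_1)>0$. For all small $\varepsilon>0$, the ball $\theta_1+\varepsilon(D-\theta_1)$ lies in $C\cap\{g>v\}$, which is disjoint from $E$. This contradicts $\theta_1$ being a density point.

*(a)* By (4), at almost every $\theta$ near the given point, some $y\ne x$ has $\pi_y(\theta)=1-p_\theta(x)$. One $y$ serves on a set of positive measure, and the fact applies.

*(b)* Fix $\alpha\in(\alpha_1,\alpha_2)$, and let $A(\theta)=\{x:\pi_x(\theta)>\alpha\}$. Take any $\theta_n$ with $\|\theta_n-\Theta\|\le n^{-1/2}$, and let $S_n$ be the normalized score at $\theta_n$. By (2) and contiguity, $A(\theta_n)$ is asymptotically equivalent under $\mathsf P_{\theta_n}$ to $\{S_n^\top I_\Theta^{-1}S_n<q\}$, where $q$ is the upper $\alpha$-quantile of $\chi^2_d$.

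So the probability of $A(\theta_n)$ tends to $1-\alpha$. With the set held fixed, the Hessian of this probability at $\theta_n$, divided by $n$, tends to
$$
\mathsf E\bigl\{(SS^\top-I_\Theta)\,1(S^\top I_\Theta^{-1}S<q)\bigr\},\qquad S\sim\mathsf N(0,I_\Theta).
$$
This matrix is a negative multiple of $I_\Theta$.

Thus, for large $n$ and every $\theta$ within $n^{-1/2}$ of $\Theta$, the corresponding Hessian is negative definite and $1-\mathsf P_\theta\{A(\theta)\}\in(\alpha_1,\alpha_2)$. By (4), for almost every such $\theta$, this last value equals $\pi_y(\theta)$ for some $y$. There are finitely many pairs $(y,A)$, so one pair serves on a set of positive measure. Apply the fact on a small ball around a density point of that set. ∎

### A.5 Proof of Theorem 5

Let $\kappa$ be the cumulant function of one draw, and put $\mu=\nabla\kappa$. Fix $h>0$ and concentric closed balls $K\subset K_1\subset K_2$ of strictly increasing radii. Constants may depend on these choices, which are released in the last step.

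Tile $\mathbb R^d$ by cubes of side $\sqrt n/\log n$, and let $B$ be the center of the cube containing $X$. Call a cube, and its outcomes, *inner* if its center is $b=n\mu(\theta_b)$ for some $\theta_b\in K_2$. For inner cubes put
$$
W(b,\theta)=n\{\kappa(\theta)-\kappa(\theta_b)\}-(\theta-\theta_b)^\top b\ \ge0.
$$
This function is convex and coercive in $\theta$, with Hessian $nI_\theta$. For other cubes put $W=0$.

*Step 1: a balanced randomizer.* Call an inner cube *near* $\theta$ if $\|\theta-\theta_b\|\le n^{-1/2}\log n$. There are $O(\log^{2d}n)$ such cubes, and $W=O(\log^2n)$ on them. The outcomes in all other inner cubes are at distance at least $c\sqrt n\log n$ from $n\mu(\theta)$. By Hoeffding's inequality, their total probability is $O(e^{-c\log^2n})$, uniformly in $\theta\in\mathbb R^d$.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): vectors of norm at most 1 in an $m$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $m$.

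Take an inner cube containing $M\ge1$ outcomes, and put $\xi_x=(x-b)n^{-1/2}\log n$. Consider the vectors
$$
\bigl(p_{\theta_b}(x)\,\xi_x^{\,j}\bigr)_{|j|\le\log n},
$$
where $j$ is a multi-index. Their dimension is $m=O(\log^dn)$. Subtract their average and apply the lemma in the supremum norm. This gives an ordering $x_1,\ldots,x_M$.

If the cube is near $\theta$, then on the cube $p_\theta(x)$ is proportional to $p_{\theta_b}(x)\exp(\tau^\top\xi_x)$, with $\|\tau\|\le1$. The Taylor coefficients of this exponential have absolute sum at most $e^d$. The remainder beyond degree $\log n$ is smaller than every power of $1/n$, and $M=O(n^{d/2})$. Therefore
$$
\max_{k\le M}\Bigl|\sum_{i\le k}p_\theta(x_i)-\frac kM\,\mathsf P_\theta(B=b)\Bigr|=O\bigl(m\max_xp_\theta(x)\bigr)=O(n^{-d/2}\log^dn).
$$

Put $U(x_i)=i/(M+1)$ and $\delta_n=n^{-d/2}\log^{3d}n$. Summing over cubes gives
$$
\mathsf P_\theta\{X\text{ inner},\ U(X)\ge u_B\}=\mathsf E_\theta\{(1-u_B)\,1(X\text{ inner})\}+O(\delta_n), \tag{10}
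$$
uniformly over $\theta\in\mathbb R^d$ and all choices of thresholds $u_b\in[0,1]$.

*Step 2: a smooth critical value.* Let $F$ and $k$ be the distribution function and density of the Cauchy law with scale $h$, and put $w_\alpha=F^{-1}(1-\alpha)$. We will use
$$
\frac c{1+s^2}\le\frac{k(w-s)}{k(w)}\le C(1+s^2),\qquad |k'|+|k''|\le Ck. \tag{11}
$$
Write $W=W(B,\theta)$. Define $H(w,\theta)=\mathsf E_\theta F(w-W)$, and let $q(\alpha,\theta)$ solve $H(q,\theta)=1-\alpha$. We claim that, uniformly in $\alpha\in(0,1)$ and $\theta\in K_1$,
$$
\nabla_\theta q=o(\sqrt n),\qquad\nabla^2_\theta q=o(n),\qquad0\le q-w_\alpha\le\log^3n. \tag{12}
$$

Let $D=n^{-1/2}\nabla_\theta$ and $S=n^{-1/2}\{X-n\mu(\theta)\}$. For $\theta\in K_1$, the outcome is inner except with exponentially small probability. We have $D\log p_\theta(X)=S$ and $DS=-I_\theta$. On inner cubes,
$$
DW=-S+O(1/\log n),\qquad D^2W=I_\theta,\qquad W\le C(1+\|S\|^2).
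$$
Also, $W-\frac12S^\top I_\theta^{-1}S\to0$ in probability.

Differentiate $H-F(w)=\mathsf E_\theta\{F(w-W)-F(w)\}$. Each of $DH$, $D^2H$ and $D\partial_wH$ is a sum of expectations of polynomials in $S$, $DW$, $D^2W$ and $I_\theta$, multiplied by one of
$$
F(w-W)-F(w),\qquad k(w-W),\qquad k'(w-W).
$$
By (11), after division by $k(w)$, these three factors and their derivatives in $W$ are bounded by $C(1+W^3)$, uniformly in $w$. All moments of $S$ are bounded.

The central limit theorem therefore shows that $DH/k$, $D^2H/k$ and $D\partial_wH/k$ differ by $o(1)$ from the same expressions in the Gaussian shift model with $W=\frac12S^\top I_\theta^{-1}S$. This holds uniformly in $w\in\mathbb R$ and $\theta\in K_1$. In the Gaussian model $W$ is a pivot, so all three expressions vanish. By (11), we also have $\partial_wH\ge ck$ and $|\partial_w^2H|\le Ck$. Implicit differentiation now gives the first two parts of (12).

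For the third part, $q\ge w_\alpha$ because $W\ge0$. Since $W=O(n)$ for $\theta\in K_1$, (11) and Step 1 give
$$
\frac{H(w_\alpha+\log^3n,\theta)-F(w_\alpha)}{k(w_\alpha)}\ge c\,\mathsf P_\theta(W\le\log^3n-1)-Cn^3\,\mathsf P_\theta(W>\log^3n)>0
$$
for large $n$. This proves (12).

*Step 3: the contour.* Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $K$ and is supported in $K_1$. Put
$$
\tilde q(\alpha,\theta)=\chi(\theta)\,q(\alpha,\theta)+\{1-\chi(\theta)\}(w_\alpha+\log^3n).
$$
By (12), the Hessian of $\tilde q$ is $o(n)$ on $K_1$ and zero elsewhere. So, for large $n$, the function $W(b,\cdot)-\tilde q(\alpha,\cdot)$ is convex and coercive for every $\alpha$ and every inner cube.

The map $\alpha\mapsto\tilde q(\alpha,\theta)$ is a decreasing bijection from $(0,1)$ to $\mathbb R$. For $x$ in the inner cube with center $b$, define $\phi_x(\theta)$ by
$$
\tilde q\{\phi_x(\theta),\theta\}=W(b,\theta)+F^{-1}\{U(x)\}.
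$$
The level sets of $\phi_x$ at positive levels are convex and compact. For other outcomes put $\phi_x\equiv1$.

Apply (10) with $u_b=F\{\tilde q(\alpha,\theta)-W(b,\theta)\}$. We have $\tilde q=q$ on $K$, $\tilde q\ge q$ on $K_1$, and $\tilde q=w_\alpha+\log^3n$ outside $K_1$. Hence, uniformly in $\alpha$,
$$
\mathsf P_\theta\{\phi_X(\theta)\le\alpha\}\le\alpha+O(\delta_n)\quad(\theta\in\mathbb R^d),\qquad
\mathsf P_\theta\{\phi_X(\theta)\le\alpha\}=\alpha+O(\delta_n)\quad(\theta\in K).
$$

For large $n$, the function $\pi_x=\min\{1,\ \phi_x+\frac12\delta_n\log n\}$ is therefore valid and has convex level sets, and $\Delta_n\le\delta_n\log n$ on $K$. To make its supremum 1, raise it to 1 at a maximizer of $\phi_x$. This preserves validity and convexity, and it affects only finitely many $\theta$.

*Step 4: efficiency.* On $K$, for inner outcomes,
$$
\phi_X(\theta)=1-H\bigl(W+F^{-1}\{U(X)\},\,\theta\bigr).
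$$
Uniformly for $\theta\in K$, $H(\cdot,\theta)$ converges uniformly to the distribution function of $\frac12\chi^2_d$ plus an independent Cauchy variable of scale $h$. By (10), $F^{-1}\{U(X)\}$ converges in law to that Cauchy variable. Also, $W(B,\hat\theta+n^{-1/2}z)\to\frac12z^\top I_\Theta z$ in probability, locally uniformly in $z$. The adjustment at the maximizer is at most $1-\phi_X(\hat\theta)$. These statements hold uniformly for $\Theta$ in compact subsets of the interior of $K$.

For each integer $j\ge1$, take $K=\{\|\theta\|\le j+1\}$. By the preceding paragraph, we can choose $h$ small and then $n_j$ large so that, for $n\ge n_j$, two things hold. First, the conclusions of Step 3 are in force. Second, for all $\|\Theta\|\le j$, the supremum in (2) with $M=j$ exceeds $1/j$ with probability at most $1/j$.

Take $n_j$ strictly increasing. Use the $j$th construction for $n_j\le n<n_{j+1}$, and the constant contour for $n<n_1$. The resulting sequence has all the stated properties. ∎
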